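# A Sharp Threshold and Optimal Tail Exponents for Hypercontractive Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a function with bounded differences $1/n$ of $n$ steps of a stationary finite Markov chain must concentrate when the kernel is hypercontractive. Fix the hypercontractivity parameter $\rho$, let the lower bound $\pi_{\min}$ on the stationary probabilities tend to zero, set $\tau=\log\log(1/\pi_{\min})/\log(1/\rho^2)$, and assume $n/\tau\to\infty$. Esposito and Mondelli bound deviations from the mean under the product of the marginals. Their bounds are non-trivial only above a threshold, which they suggest is an artifact. We show that, for this centring, the threshold is intrinsic and lies in the worst case at $t=1-(1+o(1))/\tau$. Around the true mean, the worst-case tail exponent is $\frac n\tau\frac{t}{1-t}\log\frac1{1-t}$ for $0<t\le1-1/\tau$, up to constants depending on $\rho$. Thus hypercontractivity gives no dimension-free McDiarmid inequality, but for large deviations it improves on the mixing-time exponent by an unbounded factor. When $t\to1$ with $(1-t)\tau$ bounded away from zero, we find the leading constant for both centrings. The lower bounds come from explicit reversible random walks on the Boolean cube.

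## I. Introduction

Let $X^n=(X_1,\dots,X_n)$ have law $P_n$, and let $f$ satisfy
$$|f(x^n)-f(y^n)|\le \tfrac1n\,\#\{i:x_i\ne y_i\}.\tag{1}$$
If the $X_i$ are independent, McDiarmid's inequality [1] gives
$$P_n(|f-P_n(f)|\ge t)\le2\exp(-2nt^2).\tag{2}$$
Since $f$ oscillates by at most $1$, the largest deviations correspond to $t\to1$.

Esposito and Mondelli [2] extend (2) to dependent variables by a change of measure. They centre $f$ at its mean under the product of the marginals. For Markov chains, their Theorem 2 bounds the tail using only the hypercontractivity of the kernel and the smallest marginal probability. Their bounds decay only when $t$ exceeds a threshold, and they close by suggesting that this threshold is a by-product of the proof.

In this paper, we ask for the best bound that these two pieces of information allow. We consider stationary chains, a fixed hypercontractivity parameter $\rho$, and $\pi_{\min}\to0$ with $n\gg\tau$. There are three results.

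1. With the centring of [2], there is no concentration in the worst case below $t=1-(1+o(1))/\tau$. We also find the exponent just above this threshold (Theorem 1).
2. Around the true mean, we find the exact exponent when $t\to1$ and $(1-t)\tau$ stays away from zero. The effective sample size moves from $n$ over the mixing time to $n$ over the relaxation time along an explicit piecewise linear curve (Theorem 2).
3. Around the true mean, we find the exponent up to constants depending on $\rho$ for every $t\le1-1/\tau$ (Theorem 3).

Section II collects the preliminaries and Section III states the results. Section IV presents the extremal chains and compares our bounds with existing ones. Section V concludes. The main proofs are in the appendices.

### A. Related Work

Bounded-difference inequalities for contracting or uniformly mixing chains were proved by Marton [4], Samson [5], and Kontorovich and Ramanan [6]. Geometrically ergodic chains are treated in [8], [9]. The approach of [2] is developed further in [3].

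The closest result to ours is Paulin's [7], whose constant is proportional to the mixing time. Hypercontractivity bounds the mixing time by $O(\log\log(1/\pi_{\min}))$; see [13], and [14], [16] for entropy contraction in discrete time. Hence the upper bound in Theorem 3 is already known for $t$ bounded away from $1$. To our knowledge, the matching lower bound, the improvement as $t\to1$, and Theorems 1 and 2 are new.

For sums, a spectral gap gives a dimension-free inequality [10], [11]. For independent variables, Rio [12] improved (2) so that the exponent diverges as $t\to1$.

Several of our tools are borrowed. Lemma 1 is the known entropic form of hypercontractivity [14], [15]. The case $j=1$ of Lemma 3(a) is an entropic version of the checkerboard estimate of Guerra, Rosen and Simon [17]. We use Marton's sequential coupling [4] and the duality argument of Bobkov and Götze [18]. Our example combines the noisy cube with a group of its symmetries, as Khot and Vishnoi [19] do for a different purpose.

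## II. Preliminaries

All spaces are finite and logarithms are natural. We write $\mu(f)=\int f\,d\mu$ and $X_i^j=(X_i,\dots,X_j)$.

### A. Divergence and couplings

The Kullback–Leibler divergence satisfies the Donsker–Varadhan inequality
$$Q(g)\le D(Q\|P)+\log P(e^g).\tag{3}$$
If $Q(A)=1$, then $D(Q\|P)\ge\log(1/P(A))$, with equality for $Q=P(\cdot|A)$.

For laws $Q,R$ on $\mathcal X^w$, let $\operatorname{agr}(Q,R)$ be the maximum over couplings of the expected number of agreeing coordinates. Kantorovich duality states that
$$w-\operatorname{agr}(Q,R)=\max_g\,\big(Q(g)-R(g)\big),\tag{4}$$
where $g$ is $1$-Lipschitz for the unnormalised Hamming distance.

### B. Markov kernels and hypercontractivity

Let $K$ be a Markov kernel on $\mathcal X$ with stationary distribution $\pi$. From now on, $P_n$ is the law of $n$ steps of the stationary chain. The product of its marginals is $\pi^{\otimes n}$.

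**Definition 1.** For $\rho\in(0,1)$ and $L>1$, the class $\mathcal H(\rho,L)$ consists of the pairs $(K,\pi)$ with $\min_x\pi(x)\ge e^{-L}$ and
$$\|Kg\|_{L^\alpha(\pi)}\le\|g\|_{L^\gamma(\pi)},\qquad\gamma=1+\rho^2(\alpha-1),$$
for all $g$ and all $\alpha>1$. Reversibility is not required. We set
$$\tau=\frac{\log L}{\log(1/\rho^2)},\qquad r=\frac{1+\rho}{1-\rho}.$$

**Example 1 (Noisy cube).** On $\{\pm1\}^d$, flip each coordinate independently with probability $(1-\rho)/2$ at every step. By Bonami's inequality [20], this chain lies in $\mathcal H(\rho,L)$ whenever $d\log2\le L$.

**Lemma 1.** *Let $(K,\pi)\in\mathcal H(\rho,L)$, $\alpha>1$ and $\theta=\gamma/\alpha$. Every law $Q$ of a pair $(X,Y)$ satisfies*
$$D(Q_Y\|\pi)\le\theta D(Q_X\|\pi)+\gamma\,\mathbb E_QD(Q_{Y|X}\|K(\cdot|X)).$$

*Proof.* Put $F=(Q_X/\pi)^{1-1/\alpha}$ and $G=(Q_Y/\pi)^{1/\gamma}$. Hölder's inequality gives $\pi(F\cdot KG)\le\|F\|_{\alpha/(\alpha-1)}\|G\|_\gamma=1$. By (3),
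$$(1-1/\alpha)D(Q_X\|\pi)+D(Q_Y\|\pi)/\gamma\le D(Q\|P_2).$$
Expand the right-hand side by the chain rule. ∎

Taking $Q_{Y|X}=K$ and $\alpha\to\infty$, iterating, and applying Pinsker's inequality gives
$$\max_x\|K^k(\cdot|x)-\pi\|_{TV}\le\sqrt{\rho^{2k}L/2}.\tag{5}$$
The mixing time is therefore at most $\tau+O_\rho(1)$.

## III. Main results

For $t\in(0,1)$, define the worst-case tails
$$p_n(t)=\sup P_n\big(|f-P_n(f)|\ge t\big),\qquad p_n^\otimes(t)=\sup P_n\big(|f-\pi^{\otimes n}(f)|\ge t\big).$$
The suprema run over $(K,\pi)\in\mathcal H(\rho,L)$ and all $f$ satisfying (1). Unless stated otherwise, limits are taken along sequences $(L,n,t)$ with
$$\rho\text{ fixed},\qquad L\to\infty,\qquad n/\tau\to\infty.\tag{6}$$
Throughout, $\delta=1-t$ and $u=(1-t)\tau$.

**Theorem 1 (The threshold).** *Assume (6).*

*(i) If $\liminf u>1$, then $p_n^\otimes(t)\to1$.*

*(ii) If $u\to u_*\in(0,1]$, then*
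$$p_n^\otimes(t)=(1-t)^{\,n\left(\frac{1-u_*}{r}+o(1)\right)}.$$

Let $\phi$ interpolate linearly between the values $\phi(j)=1/(r+j)$, $j=0,1,2,\dots$. Explicitly,
$$\phi(x)=\frac{r+2j+1-x}{(r+j)(r+j+1)},\qquad j\le x\le j+1.\tag{7}$$
The function $\phi$ is convex and decreasing, and $x\phi(x)$ increases to $1$.

**Theorem 2 (Exact exponent).** *Assume (6), $t\to1$ and $\liminf u>0$. Then*
$$p_n(t)=(1-t)^{(1+o(1))\,n\,\phi(u)}.$$

**Theorem 3 (Order of the exponent).** *Let $\psi(t)=\frac t{1-t}\log\frac1{1-t}$. For each $\rho\in(0,1)$ there is a constant $C$ such that, for $L\ge C$, $n\ge C\tau$ and $0<t\le1-1/\tau$,*
$$\frac1C\exp\Big(-\frac{Cn}\tau\psi(t)\Big)\le p_n(t)\le2\exp\Big(-\frac n{C\tau}\psi(t)\Big).$$

The upper bounds in Theorems 1 and 2 are proved in Appendix B, using the tensorisation results of Appendix A. The lower bounds are proved in Appendix C, and Theorem 3 in Appendix D. All the lower bounds use reversible chains with uniform $\pi$.

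*Remark 1 (Effective sample size).* For independent variables, the worst-case tail is $(1-t)^{(1+o(1))n}$ as $t\to1$. The upper bound is in [12], and Bernoulli averages attain it. Theorem 2 thus says that $n$ steps of the chain are worth $n\phi(u)$ independent samples. This is about $n/((1-t)\tau)$ for large $u$, and about $n/r$ for small $u$.

*Remark 2 (Intuition for $\phi$).* A deviation of size $1-\delta$ corresponds to a set of paths that a typical path can match in only $u$ positions per mixing time. Preventing matches of $j+1$ consecutive positions costs about $\log(1/\delta)/(r+j)$ in divergence per step. Non-integer values of $u$ are reached by time-sharing.

## IV. Extremal chains and comparisons

### A. A noisy cube with hidden signs

Fix $\epsilon\in(0,1)$, let $L$ be large, and set
$$s=\lfloor\tau\rfloor,\qquad d=\lfloor L/(s+1)\rfloor=L^{1-o(1)},\qquad k=\lfloor(1-\epsilon)\tau\rfloor.$$
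A state $x=(x^{(0)},\dots,x^{(s)})$ consists of $s+1$ blocks in $\{\pm1\}^d$. Let $(Z_i)$ be the stationary noisy cube on this space.

Independently, let $(W_i)$ be the stationary chain on $\{\pm1\}^s$ that keeps its value with probability $q\in(0,1]$ and is otherwise redrawn uniformly, with $W_1$ uniform. Define
$$X_i^{(0)}=Z_i^{(0)},\qquad X_i^{(c)}=W_i^{(c)}Z_i^{(c)}\quad(1\le c\le s).$$
Write $x\sim y$ if $\langle x^{(c)},y^{(c)}\rangle>0$ for every $c=1,\dots,s$.

**Lemma 2.** *For large $L$ and every $q$, the following hold.*

*(a) $(X_i)$ is a reversible Markov chain in $\mathcal H(\rho,L)$ with uniform $\pi$. Its coordinatewise increments $X_iX_{i+1}$ are i.i.d.*

*(b) If $0<j-i\le k$, then $\mathbb P(Z_i\not\sim Z_j)\le\tau^{-5}$.*

*(c) For every integer $h\ge0$,*
$$\mathbb P(X_i\sim X_j\text{ for some }j\text{ with }i+h<j\le i+k)\le q^{h+1}+k2^{-s}.$$
*For i.i.d. uniform states, this probability is at most $k2^{-s}$.*

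*Proof.* (a) Both $Z$ and $W$ have i.i.d. multiplicative increments, independent of their starting points. So $X$ is a random walk on the cube. It is reversible because every group element is its own inverse. Its kernel is the noise operator composed with an average of translations, and translations preserve every $L^\alpha$ norm. Finally, $(s+1)d\log2\le L$.

(b) Each block inner product is a sum of $d$ independent signs of mean $\rho^{j-i}$. Hoeffding's inequality bounds the probability by $s\exp(-d\rho^{2k}/2)$, and $d\rho^{2k}\ge L^{\epsilon-o(1)}$.

(c) With probability $1-q^{h+1}$, there is a redraw in the $h+1$ transitions after time $i$. On this event, $W_iW_j$ is uniform and independent of $Z$ for each $j>i+h$. Given $Z$, at most one of its $2^s$ values gives $X_i\sim X_j$. For independent uniform states, $\sim$ has probability at most $2^{-s}$ by symmetry. Take a union bound over $j$. ∎

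No single state carries information about the signs, but two states at most $k$ steps apart reveal $W_iW_j$ with high probability. One redraw is therefore recorded in about $k$ disjoint pairs of coordinates. A function satisfying (1) can give it weight of order $k/n$.

### B. Comparison with [2, Theorem 2]

On $\mathcal H(\rho,L)$, with $\beta=\alpha/(\alpha-1)$, that theorem gives
$$p_n^\otimes(t)\le2^{1/\beta}\exp\Big(-\frac1\beta\Big(2nt^2-(n-1)\frac{\rho^2\alpha}{\gamma}L\Big)\Big).$$
For some $\alpha$, this decays with $n$ exactly when $t>\rho\sqrt{L/2}$. Whenever this threshold is below $1$, it has the correct order.

**Proposition 1.** *There is an absolute constant $c>0$ such that, for fixed $\rho\in(0,1)$, $L>1$ and $t<c\min\{1,\rho\sqrt L\}$, one has $p_n^\otimes(t)\to1$ as $n\to\infty$.*

*Proof.* Take Example 1 with $d$ the largest odd integer at most $L$, and
$$f=\frac1n\sum_{j\le n/2}\mathbf 1\{\langle x_{2j-1},x_{2j}\rangle>0\}.$$
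Under $P_n$, the indicators are i.i.d. with mean $F(\rho)=\mathbb P(\mathrm{Bin}(d,\frac{1+\rho}2)>d/2)$. Under $\pi^{\otimes n}$, their mean is $F(0)$. The derivative
$$F'(x)=\frac d2\binom{d-1}{(d-1)/2}\Big(\frac{1-x^2}4\Big)^{(d-1)/2}$$
is non-negative, and is at least a constant times $\sqrt d$ for $0\le x\le d^{-1/2}$. The law of large numbers concludes the proof. ∎

Once $\rho^2L\ge2$, the threshold of [2] exceeds every possible deviation. Theorem 1 shows that, as $L\to\infty$, it can be lowered to $1-(1+o(1))/\tau$ and no further.

Another aim of [2] is to recover the decay (2) for large deviations. For fixed $c>0$ and $t=1-c(\log\tau)/\tau$, Theorem 2 gives $p_n(t)=\exp(-(1+o(1))n/c)$. Under (6), inequality (2) therefore eventually holds on the whole class at this $t$ if $c<1/2$, and fails if $c>1/2$.

### C. Comparison with [7, Corollary 2.11]

Let $t_{\rm mix}$ be the first time at which the total variation distance to $\pi$ is at most $1/4$ from every starting point. For $f$ satisfying (1), Paulin's Corollary 2.11 and Remark 2.12 give
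$$P_n(|f-P_n(f)|\ge t)\le2\exp\Big(-\frac{2nt^2}{9t_{\rm mix}}\Big).\tag{8}$$
With (5), this yields an exponent of order $nt^2/\tau$. Theorem 3 shows that this order is optimal for $t$ bounded away from $1$. For larger $t$, it improves the exponent by the factor $\psi(t)/t^2$, which reaches order $\tau\log\tau$.

The mixing time alone cannot give such an improvement. Consider the chain that is redrawn from $\pi$ with probability $1/\tau$ and otherwise stays put. It mixes in time $O(\tau)$, yet it spends all $n$ steps in a set of measure $1-t$ with probability at least $(1-t)(1-1/\tau)^n$.

### D. Comparison with [11, Theorem 1]

Expanding Definition 1 around constant functions shows that $K$ has $L^2$ norm at most $\rho$ on centred functions. For averages $\frac1n\sum_if_i(X_i)$ with $f_i\in[0,1]$, [11] then gives the tail bound $2\exp(-2nt^2/r)$, which does not depend on $L$.

Theorem 3 rules out such a bound for general $f$. The obstruction already occurs for an average of functions of disjoint pairs $(X_i,X_{i+k})$; see Appendix D.

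## V. Conclusions

For stationary chains and equal difference bounds, we have determined what hypercontractivity and $\pi_{\min}$ imply about concentration in the regimes of Theorems 1–3. With the centring of [2], the threshold is intrinsic. Moving to the true mean removes the threshold, but a factor $\log\log(1/\pi_{\min})$ remains in the sub-Gaussian constant.

We have not determined the leading constant for fixed $t\in(0,1)$, and we have not treated the regime $(1-t)\tau\to0$.

## Appendix A: Tensorisation

In Appendices A and B, $(K,\pi)$ is an arbitrary element of $\mathcal H(\rho,L)$.

**Lemma 3.** *Let $Q$ be a law on $\mathcal X^n$ with $D(Q\|P_n)<\infty$.*

*(a) For $1\le j\le n$,*
$$\sum_{i=1}^{n-j+1}D\big(Q_{X_i^{i+j-1}}\|P_j\big)\le(r+j-1)D(Q\|P_n).$$

*(b) Let $k,w\ge1$ and $J=\{k+1,\dots,n-w+1\}$. Let $Q^i$ be the conditional law of $X_i^{i+w-1}$ given $X^{i-k}$ under $Q$. With $\gamma,\theta$ as in Lemma 1,*
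$$\sum_{i\in J}\mathbb E_QD(Q^i\|P_w)\le|J|\theta^kL+\Big(w+\frac\gamma{1-\theta}\Big)D(Q\|P_n).$$

*Proof.* Set $\kappa_1=D(Q_{X_1}\|\pi)$ and $\kappa_l=\mathbb E_QD(Q_{X_l|X^{l-1}}\|K(\cdot|X_{l-1}))$ for $l\ge2$. The chain rule gives $\sum_l\kappa_l=D(Q\|P_n)$. By convexity, conditioning on only part of $X^{l-1}$, still including $X_{l-1}$, gives an expected divergence at most $\kappa_l$.

(a) Let $D_i=D(Q_{X_i}\|\pi)$. Lemma 1 with $\alpha=1+1/\rho$ gives $D_i\le\rho D_{i-1}+(1+\rho)\kappa_i$, and $D_1=\kappa_1$. Summing yields $\sum_iD_i\le r\sum_i\kappa_i$. By the chain rule, the $i$-th term in (a) is at most $D_i+\kappa_{i+1}+\dots+\kappa_{i+j-1}$. Sum over $i$.

(b) Fix $i$ and let $e_l=\mathbb E_QD(Q_{X_l|X^{i-k}}\|\pi)$. Then $e_{i-k}\le L$. Applying Lemma 1 conditionally on $X^{i-k}$ gives $e_l\le\theta e_{l-1}+\gamma\kappa_l$ for $l>i-k$. Hence
$$\mathbb E_QD(Q^i\|P_w)\le e_i+\sum_{l=1}^{w-1}\kappa_{i+l}\le\theta^kL+\gamma\sum_{l=0}^{k-1}\theta^l\kappa_{i-l}+\sum_{l=1}^{w-1}\kappa_{i+l}.$$
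Sum over $i\in J$. ∎

**Lemma 4.** *Let $m,j\ge1$, $w\ge m+j-1$ and $\nu=m/(r+j-1)$. Suppose that $A,B\subseteq\mathcal X^w$, and that no $x\in A$ and $y\in B$ agree on $j$ consecutive positions. Then*
$$P_w(A)^{1/\nu}+P_w(B)^{1/\nu}\le1.$$
*If $j=1$, one may replace $P_w(B)$ by $\pi^{\otimes w}(B)$.*

*Proof.* Let $A_i,B_i$ be the projections of $A,B$ on positions $i,\dots,i+j-1$. They are disjoint. If $P_w(A)>0$, Lemma 3(a) applied to $P_w(\cdot|A)$ gives $P_w(A)^{r+j-1}\le\prod_{i=1}^mP_j(A_i)$. By the arithmetic–geometric mean inequality,
$$P_w(A)^{1/\nu}\le\frac1m\sum_{i=1}^mP_j(A_i).$$
This is trivial if $P_w(A)=0$. Add the same inequality for $B$. For the last claim, use $\pi^{\otimes w}(B)^r\le\pi^{\otimes w}(B)\le\prod_{i\le m}\pi(B_i)$. ∎

## Appendix B: Proof of the upper bounds in Theorems 1 and 2

### A. A transportation inequality on one window

**Lemma 5.** *Let $\epsilon\in(0,1/10]$, let $m,b\ge1$ be integers, and put $w=m+b-1$. Assume that*
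$$\Lambda:=\log\frac m{(r+b)\log(1/\epsilon)}>0.$$
*Let $\lambda$ be a strictly decreasing affine function with $\lambda\le\phi$ on $[0,\infty)$ and $\lambda(b)\le0$. Suppose either that $\|R-P_w\|_{TV}\le\epsilon$, or that $b=1$ and $R=\pi^{\otimes w}$. Then every law $Q$ on $\mathcal X^w$ satisfies*
$$(1-\epsilon)\,m\Lambda\,\lambda\Big(\frac{\operatorname{agr}(Q,R)}{1-2\epsilon}\Big)\le D(Q\|P_w)+\log\frac1\epsilon.$$

*Proof.* Let $g$ attain the maximum in (4), and put $\Delta=w-g+R(g)$. Then $\Delta\ge0$ and $Q(\Delta)=\operatorname{agr}(Q,R)$. We first show that
$$P_w\big(\Delta<(1-2\epsilon)j\big)\le e^{-m\Lambda\phi(j-1)},\qquad j=1,\dots,b.\tag{9}$$

Call this event $A$, let $\nu=m/(r+j-1)$, and suppose that $P_w(A)>e^{-\nu\Lambda}$. Let $B$ be the set of words that agree with no element of $A$ on $j$ consecutive positions. Lemma 4 gives
$$P_w(B)\le(1-e^{-\Lambda})^\nu\le\exp(-\nu e^{-\Lambda})\le\epsilon.$$
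The same bound holds for $\pi^{\otimes w}(B)$ when $j=1$. In both cases, $R(B)\le2\epsilon$.

Every word is within distance $w$ of $A$, and every word outside $B$ is within distance $w-j$. Thus
$$R(g)\ge\min_Ag-w+(1-2\epsilon)j.$$
At a minimiser of $g$ on $A$, this says $\Delta\ge(1-2\epsilon)j$, contradicting the definition of $A$. This proves (9).

Now let $\Gamma=m\Lambda\lambda(\Delta/(1-2\epsilon))$. Given $v\ge0$, define $x\le b$ by $m\Lambda\lambda(x)=v$. Then $\{\Gamma>v\}=\{\Delta<(1-2\epsilon)x\}$, which is empty if $x\le0$. Otherwise, (9) with $j=\lceil x\rceil$ gives
$$P_w(\Gamma>v)\le e^{-m\Lambda\phi(j-1)}\le e^{-m\Lambda\phi(x)}\le e^{-v}.$$
So $\Gamma$ is stochastically dominated by a standard exponential variable, and $P_w(e^{(1-\epsilon)\Gamma})\le1/\epsilon$. Apply (3) to $(1-\epsilon)\Gamma$ and use that $\lambda$ is affine. ∎

### B. From windows to paths

Let $R_n=P_n$ for Theorem 2, and $R_n=\pi^{\otimes n}$ for Theorem 1(ii). In the second case we may assume $u_*<1$, since the upper bound is trivial for $u_*=1$. All estimates below are uniform in $K$ and $f$.

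*Parameters.* Fix a small $\epsilon\le1/10$ and set
$$m=\lceil\epsilon\tau\rceil,\qquad k=\lceil(1+2\epsilon)\tau\rceil,\qquad u'=(1+10\epsilon)u.$$
Choose $\lambda$ and $b$ as follows.

- For Theorem 2, let $\lambda$ be the affine function in (7) with $j=\lfloor u'\rfloor$, and let $b=\lceil r+2j+1\rceil$. Then $\lambda(u')=\phi(u')\ge\phi(u)/(1+10\epsilon)$.
- For Theorem 1, let $\lambda(x)=(1-x)/r$ and $b=1$. Take $\epsilon$ so small that $(1+10\epsilon)u_*<1$.

In both cases, $\lambda\le\phi$ and $\lambda(b)\le0$. Also $(r+b)/u$ is bounded away from $0$ and $\infty$, and $u=o(\tau)$. With $w=m+b-1$ and $\ell=k+w-1$, it follows that
$$w\sim m,\qquad\ell\sim(1+3\epsilon)\tau,\qquad\Lambda\sim\log(1/\delta),\qquad m\Lambda\lambda(u')\to\infty.\tag{10}$$

Since $\theta\to\rho^2$ as $\alpha\to\infty$, we can fix $\alpha$ with $\theta\le\rho^{2/(1+\epsilon)}$. Then $\theta^kL\to0$, and $\gamma/(1-\theta)$ is a constant.

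For $Y^n\sim R_n$, let $R^y$ be the law of $Y_i^{i+w-1}$ given $Y_{i-k}=y$. If $R_n=P_n$, then (5) gives $\max_y\|R^y-P_w\|_{TV}\to0$. Otherwise $R^y=\pi^{\otimes w}$. So Lemma 5 eventually applies to every $R^y$.

*Coupling.* Suppose that $E=\{f-R_n(f)\ge t\}$ has positive probability, and let $Q=P_n(\cdot|E)$. By (4), $\operatorname{agr}(Q,R_n)\le n\delta$. With the notation of Lemma 3(b), we have $|J|=n-\ell$. Put
$$a_i=\mathbb E_Q\min_y\operatorname{agr}(Q^i,R^y),\qquad i\in J.$$

Fix a residue class modulo $\ell$, and let $i$ be its first element in $J$. Draw $X^{i-k}$ and $Y^{i-k}$ independently from the marginals of $Q$ and $R_n$. Next, draw the two windows starting at $i$ from an optimal coupling of $Q^i$ and $R^{Y_{i-k}}$. Fill the gap in each sequence from its own conditional law, given its past and its window.

Both sequences are now defined up to time $i+w-1=(i+\ell)-k$. Repeat with $i+\ell$ as long as it lies in $J$, and then complete both sequences from their conditional laws. At every stage, each sequence is extended with the correct conditional law. We thus obtain a coupling of $Q$ and $R_n$ whose expected agreement is at least the sum of the $a_i$ over the class.

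Summing over the $\ell$ classes gives $\sum_{i\in J}a_i\le\ell n\delta$. Hence, eventually,
$$\frac1{|J|}\sum_{i\in J}\frac{a_i}{1-2\epsilon}\le\frac{1+3\epsilon+o(1)}{1-2\epsilon}\,u\le u'.$$

*Conclusion.* Apply Lemma 5 to $Q^i$ and the minimising $R^y$, take expectations, and average over $J$. Since $\lambda$ is affine and decreasing, Lemma 3(b) gives
$$(1-\epsilon)m\Lambda\lambda(u')\le\frac{w+\gamma/(1-\theta)}{n-\ell}D(Q\|P_n)+\theta^kL+\log\frac1\epsilon.$$
By (6) and (10),
$$\log\frac1{P_n(E)}=D(Q\|P_n)\ge(1-\epsilon-o(1))\,n\lambda(u')\log\frac1\delta.$$
The same bound holds for $-f$. The right-hand side tends to infinity, so the factor $2$ from the two tails is negligible. Let $\epsilon\to0$. ∎

## Appendix C: Proof of the lower bounds in Theorems 1 and 2

We use the chain and notation of Section IV-A, with a fixed small $\epsilon<1/4$. In particular, $k=\lfloor(1-\epsilon)\tau\rfloor$ again.

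### A. Half-spaces

Let $M(x)$ be $d^{-1/2}$ times the sum of the coordinates of $x^{(0)}$. For an integer $b\ge0$, put
$$S_b=\{M\ge z_b\},\qquad z_b=\sqrt{\frac{2(1+\epsilon)r\log\tau}{r+b}}.$$
Note that $S_b\subseteq S_{b+1}$.

**Lemma 6.** *Fix $b$ and let $L\to\infty$.*

*(a) $\pi(S_b)\ge\tau^{-O(1)}$, and $\min_{x\in S_b}K(S_b|x)\ge\tau^{-(1+\epsilon)/(r+b)-o(1)}$.*

*(b) Uniformly in $i_0<\dots<i_b$, one has $\mathbb P(X_{i_0},\dots,X_{i_b}\in S_b)\le\tau^{-1-\epsilon+o(1)}$.*

*Proof.* Write $z=z_b$, and let $\bar\Phi$ be the standard Gaussian tail.

(a) Given $X_1=x\in S_b$, the variable $M(X_2)$ is a sum of $d$ independent terms bounded by $d^{-1/2}$. Its mean is at least $\rho z$ and its variance is $1-\rho^2$. The Berry–Esseen theorem gives
$$K(S_b|x)\ge\bar\Phi(z/\sqrt r)-O(d^{-1/2}),\qquad\pi(S_b)\ge\bar\Phi(z)-O(d^{-1/2}).$$
Now use $\bar\Phi(x)=e^{-(1+o(1))x^2/2}$. The error terms are negligible because $d$ is exponential in $\tau$.

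(b) Let $\Sigma=(\rho^{|j-l|})_{0\le j,l\le b}$ and $v=z\Sigma^{-1}\mathbf 1$. If $b=0$, then $v_0=z$. Otherwise $v_0=v_b=z/(1+\rho)$ and the other entries equal $z/r$. Thus $v\ge0$ and
$$H:=v^\top\Sigma v=z\sum_jv_j=\frac{z^2(r+b)}r=2(1+\epsilon)\log\tau.$$

The variable $T=\sum_jv_jM(X_{i_j})$ is $d^{-1/2}$ times a sum of $d$ independent copies of a centred variable $U$. We have $|U|\le\sum_jv_j=o(\sqrt d)$. Also $\mathbb EU^2\le H$, because $|i_j-i_l|\ge|j-l|$. A second-order expansion gives $\mathbb Ee^T\le e^{(1+o(1))H/2}$. On the event in (b), $T\ge H$, so Markov's inequality concludes the proof. ∎

### B. The test function

Fix an integer $h\ge0$ and partition $\{1,\dots,n\}$ into at most two intervals. Assign to each interval $I$ an integer $b_I\ge0$ and a set $S_I\subseteq\mathcal X$ that depends only on block $0$.

Call $i$ *broken* for a path $x$ if $x_i\not\sim x_j$ for some $j$ with $i<j\le\min(i+k,n)$. Let $A$ be the set of paths that have at most $n\tau^{-2}$ broken indices and satisfy $x_i\in S_I$ whenever $i\in I$. Define
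$$f(y)=\frac1n\max_{x\in A}\#\{i:x_i=y_i\}.$$
This function satisfies (1) and equals $1$ on $A$. If its mean under the centring measure is at most $\delta$, then the corresponding tail at $t$ is at least $P_n(A)$.

By Lemma 2(b), $Z$ has at most $n\tau^{-4}$ broken indices on average. If $W$ is never redrawn, then $X$ and $Z$ have the same broken indices. Markov's inequality and the independence of block $0$ give
$$P_n(A)\ge(1-\tau^{-2})\,q^n\;\mathbb P(X_i\in S_I\text{ for all }I\text{ and }i\in I).\tag{11}$$

Call $i\in I$ *lucky* for a path $y$ if at least one of the following holds:

- $y_i\sim y_j$ for some $j\in I$ with $i+h<j\le i+k$;
- $y_j\in S_I$ for at least $b_I+1$ indices $j\in I\cap[i,i+h]$.

**Lemma 7.** *Under any law on paths,*
$$\mathbb Ef\le\sum_I\frac{b_I}n\Big(\frac{|I|}k+1\Big)+\tau^{-2}+\max_i\mathbb P(i\text{ is lucky}).$$

*Proof.* Fix $x\in A$, a path $y$ and an interval $I$. Let $G$ be the set of $i\in I$ with $x_i=y_i$ that are neither broken for $x$ nor lucky for $y$.

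Suppose that $i,j\in G$ and $i<j\le i+k$. Since $i$ is not broken, $y_i=x_i\sim x_j=y_j$. Since $i$ is not lucky, $j\le i+h$. Moreover, $y_j\in S_I$ for every $j\in G$. Hence $|G\cap[i,i+k]|\le b_I$ for every $i\in G$.

Covering $G$ greedily by such intervals gives $|G|\le b_I(|I|/k+1)$. Add the broken and lucky indices, maximise over $x$, and take expectations. ∎

### C. Choice of parameters

For Theorem 2, by passing to subsequences, we may assume that $u$ converges in $(0,\infty]$. In every case below, $\tau^{-2}+k2^{-s}=o(\delta)$.

*Theorem 2 with $u\to\infty$.* Use one interval, with
$$S_I=\mathcal X,\qquad b_I=b=\lfloor(1-4\epsilon)u\rfloor,\qquad h=b-1,\qquad q=(\epsilon\delta)^{1/b}.$$
The second way of being lucky is impossible. By Lemma 2(c), the first has probability at most $\epsilon\delta+k2^{-s}$. Lemma 7 gives
$$P_n(f)\le\Big(\frac{1-4\epsilon}{1-\epsilon}+\epsilon+o(1)\Big)\delta\le\delta.$$
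By (11),
$$p_n(t)\ge\tfrac12(\epsilon\delta)^{n/b}=\delta^{(1+o(1))n/((1-4\epsilon)u)}.$$
Since $\phi(u)\sim1/u$, letting $\epsilon\to0$ gives the claim.

*Theorem 2 with $u\to u_*<\infty$.* Here $\log(1/\delta)\sim\log\tau$. Write $(1-2\epsilon)u_*=b+\vartheta$ with $b$ an integer and $0\le\vartheta<1$. Assign $(b,S_b)$ to the first $\lceil(1-\vartheta)n\rceil$ indices and $(b+1,S_{b+1})$ to the rest. Take $q=\tau^{-\epsilon}$ and $h=\lceil2/\epsilon\rceil$.

By Lemmas 2(c) and 6(b), an index is lucky with probability at most
$$\tau^{-2}+k2^{-s}+2^{h+1}\tau^{-1-\epsilon+o(1)}=o(1/\tau).$$
Lemma 7 then gives $P_n(f)\le(\frac{1-2\epsilon}{1-\epsilon}+o(1))\delta\le\delta$.

Lemma 6(a) applies to every transition, including the one between the two intervals, since $S_b\subseteq S_{b+1}$. Also $\frac{1-\vartheta}{r+b}+\frac\vartheta{r+b+1}=\phi(b+\vartheta)$. So (11) gives
$$p_n(t)\ge\tau^{-n\left(\epsilon+(1+\epsilon)\phi((1-2\epsilon)u_*)+o(1)\right)}.$$
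Let $\epsilon\to0$.

*Theorem 1(i).* Take $q=1$, $h=0$, and one interval with $(b_I,S_I)=(1,\mathcal X)$. Under $\pi^{\otimes n}$, an index is lucky with probability at most $k2^{-s}$. For small enough $\epsilon$,
$$\pi^{\otimes n}(f)\le\frac{1+o(1)}{(1-\epsilon)\tau}\le\delta.$$
By (11), $p_n^\otimes(t)\ge1-\tau^{-2}$.

*Theorem 1(ii).* Take $q=1$, $h=0$ and $\vartheta=(1-2\epsilon)u_*$. Assign $(0,S_0)$ to the first $\lceil(1-\vartheta)n\rceil$ indices and $(1,\mathcal X)$ to the rest. Under $\pi^{\otimes n}$, an index is lucky with probability at most $k2^{-s}+\pi(S_0)$. This is $o(1/\tau)$ by Lemma 6(b).

Thus $\pi^{\otimes n}(f)\le(\frac{1-2\epsilon}{1-\epsilon}+o(1))\delta\le\delta$. By (11) and Lemma 6(a),
$$p_n^\otimes(t)\ge\tau^{-n((1+\epsilon)(1-\vartheta)/r+o(1))}.$$
Since $\log(1/\delta)\sim\log\tau$, letting $\epsilon\to0$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

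Constants in this appendix may depend on $\rho$.

*Large $t$.* There are $t_0\in[1/2,1)$ and $C_0$ such that
$$\frac12\le\frac{\log(1/p_n(t))}{n\phi(u)\log(1/\delta)}\le2$$
whenever $L\ge C_0$, $n\ge C_0\tau$ and $t_0\le t\le1-1/\tau$. Otherwise, a sequence of violations would contradict Theorem 2. For $u\ge1$ we have $1/(r+1)\le u\phi(u)\le1$, so both bounds follow in this range. Enlarge $C_0$ so that $t_0\le1-1/\tau$.

*Upper bound for $t\le t_0$.* Here $t^2\le\psi(t)\le t^2/(1-t_0)^2$. By (5), $t_{\rm mix}\le2\tau$ for large $L$. Apply (8).

*Lower bound for $1/160\le t\le t_0$.* Use $p_n(t)\ge p_n(t_0)$.

*Lower bound for $t\le1/160$.* Take the chain of Section IV-A with $\epsilon=1/2$ and $q=2^{-1/k}$. Let $N=\lfloor n/(2k)\rfloor$, and enlarge $C_0$ so that $N\ge1600$. Define
$$V_j=\frac1k\sum_{i=(2j-2)k+1}^{(2j-1)k}\mathbf 1\{x_i\sim x_{i+k}\},\qquad f=\frac kn\sum_{j=1}^NV_j.$$
Each coordinate enters at most one indicator, so $f$ satisfies (1). The $V_j\in[0,1]$ are the same function of disjoint sets of increments, so they are i.i.d. under $P_n$.

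By Lemma 2,
$$\mathbb P(V_1=1)\ge q^{2k}(1-k\tau^{-5})=\tfrac14-o(1),\qquad\mathbb EV_1\le q^k+k2^{-s}=\tfrac12+o(1).$$
Hence $\sigma^2=\operatorname{Var}V_1\ge\frac1{16}-o(1)\ge\frac1{20}$ for large $L$.

Since $kN/n\ge1/4$, the event $E=\{\frac1N\sum_jV_j-\mathbb EV_1\ge4t\}$ implies $f-P_n(f)\ge t$. Put $\xi=(4t+N^{-1/2})/\sigma^2\le1$, and tilt each $V_j$ independently by the density $1+\xi(V_j-\mathbb EV_1)$.

The tilt raises the mean by $4t+N^{-1/2}$. By Chebyshev's inequality, $E$ has tilted probability at least $3/4$. Bounding each one-dimensional Kullback–Leibler divergence by the $\chi^2$-divergence, the total divergence of the tilt is at most $N\xi^2\sigma^2\le640Nt^2+40$. The data-processing inequality gives
$$\tfrac34\log\frac1{P_n(E)}\le640Nt^2+40+\log2.$$
Since $N\le2n/\tau$ and $t^2\le\psi(t)$, the lower bound follows. ∎
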